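# Sharp Gap-Free Perturbation Bounds for Reversible Markov Chains and the Privacy of Unconverged Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the law of a reversible Markov chain can change when its conductances and invariant measure are perturbed by a relative error $\delta$. Standard bounds grow with the running time or the mixing time. We prove that, from a start whose density is at most $e^H$, the total variation error is $O(\delta(1+\sqrt H))$ at all times, with no assumption on mixing. For continuous-time chains with a common invariant law we find the worst case exactly: as $\delta\to0$ and $\delta^2H\to s$, it tends to $2\Phi(\sqrt{s/8})-1$. Two consequences follow. First, the last iterate of a Metropolis sampler or a Langevin diffusion for the Gibbs posterior of any bounded loss, with $n$ records and inverse temperature $\beta$, satisfies Gaussian differential privacy with parameter $O(\beta+\beta^{3/2}n^{1/2})$. This holds for every running time, without convexity, and the threshold $\beta\asymp n^{-1/3}$ is optimal. Second, the largest factor by which a perturbation of size $\delta\le1$ can increase a mixing time is of order $1+\delta^2\log(1/\pi_{\min})$.

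## 1 Introduction

Markov chain Monte Carlo (MCMC) is a basic tool of Bayesian inference and machine learning [1]. The chain that is run often differs slightly from the chain that is analyzed, because the target is approximated or because one record of the data has changed. Perturbation theory bounds the effect on the output. Its classical results multiply the one-step error by a measure of the memory of the chain, such as a condition number [2], a mixing time [3], a contraction time [4] or an inverse spectral gap [5]. For multimodal targets these quantities can be exponentially large, and in practice they are rarely known.

The classical bounds that avoid mixing have a different cost. O'Cinneide [6] controls the invariant law under relative perturbations, with a factor proportional to the number of states. Analytic perturbation theory for quadratic forms [7] gives a time-uniform bound in $L^2$. Converting it to total variation from a start of density at most $e^H$ costs a factor $e^{H/2}$. Both factors are typically exponential in the dimension.

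This limitation is most serious in differential privacy. An exact sample from a Gibbs posterior is private [8], but implementations return an iterate of a Markov chain. Guarantees that do not deteriorate with the running time rely on convergence to the target or on exact sampling [9], [10], or on a mechanism that makes the chain forget, such as convexity, a log-Sobolev inequality, a bounded domain or a strongly convex regularizer [11]–[14]. Intermediate iterates can be much less private than the target [15]. To our knowledge, it has remained open whether a sampler for an arbitrary bounded nonconvex loss has a time-uniform privacy guarantee that is polynomial in the inverse temperature and the sample size and involves no other parameter.

A related question concerns mixing times. Ding and Peres [16] showed that bounded changes of the edge weights of a graph can change the order of its mixing time. Hermon and Peres [17] attained the optimal logarithmic factor and showed that even changes by factors $1+o(1)$ can alter the order. These examples leave open how small a perturbation must be to be harmless for every chain.

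This paper determines the worst-case sensitivity of reversible chains without mixing assumptions and answers both questions. Theorem 1 bounds the effect of a relative perturbation of size $\delta$ by $O(\delta(1+\sqrt H))$, uniformly in time and on any state space. It controls rare events as well as total variation, and it allows the invariant law to change. Theorem 2 shows that the leading constant is exact for a common invariant law. Theorems 3 and 4 give the consequences for privacy and for mixing times, each with a lower bound of matching order.

The proof follows a functional of a forward and a backward solution of the heat equation. This is the heat-flow method for bilinear embeddings, developed for symmetric semigroups by Carbonaro and Dragičević [18]. One factor of our functional is the Gaussian isoperimetric function, whose use in two-point and semigroup arguments goes back to Bobkov [19] and Bakry and Ledoux [20]. We pair it with a convex counterpart chosen to give the sharp constant. The closest estimates we know are the localization bounds for electrical flows [21], [22], which are also logarithmic and free of spectral gaps but concern static flows, and the entropy estimates between diffusions with different coefficients in [23]. Our lower bound for mixing times adapts a mechanism of Benjamini [24], also used in [16], [17], in which a small bias steers a walk into a slow region.

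Section 2 sets up the problem, and Section 3 constructs the monotone functional. Section 4 gives the perturbation bound and its sharpness. Section 5 treats the two applications, and Section 6 concludes.

## 2 Problem Formulation and Preliminaries

### 2.1 Reversible Chains: Continuous and Discrete Time

Let $\mu$ be a finite nonzero measure on a measurable space $\Omega$, and let $\pi=\mu/\mu(\Omega)$. Let $K$ be a kernel with $\sup_xK(x,\Omega)<\infty$ whose *conductance measure* $\mu(dx)K(x,dy)$ is symmetric. For bounded measurable $g$, write
$$\nabla g(x,y)=g(y)-g(x),\qquad Lg(x)=\int\nabla g(x,y)\,K(x,dy).$$
We consider two settings and attach a constant $\kappa$ to each.

- *Continuous time:* $P_t=e^{tL}$ for $t\ge0$, and $\kappa=1$. This includes any reversible discrete-time chain run for a Poisson number of steps.
- *Lazy discrete time:* $K(x,\Omega)\le\frac12$ for all $x$, $P_t=(\mathrm{Id}+L)^t$ for integers $t\ge0$, and $\kappa=4$.

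Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi)$. The operators $L$ and $P_t$ are self-adjoint, and
$$\langle w,Lg\rangle=-\frac12\iint\nabla w\,\nabla g\;\pi(dx)K(x,dy).\tag{1}$$
We also use
$$\mathcal A(w,g)=\frac12\iint|\nabla w|\,|\nabla g|\;\pi(dx)K(x,dy).$$

### 2.2 Relative Perturbations

A chain $(\mu',K')$ in the same setting is a *$(\delta_1,\delta_2)$-perturbation* of $(\mu,K)$ if
$$\mu'=e^{b}\mu,\qquad K'(x,dy)=e^{a(x,y)-b(x)}K(x,dy),\tag{2}$$
where $a$ and $b$ are measurable, $a$ is symmetric, $|a|\le\delta_1$ and $|b|\le\delta_2$. Thus conductances are multiplied by $e^a$ and masses by $e^b$. The relation is symmetric in the two chains.

Both chains start from the same law $\nu$. Their laws at time $t$ are $\rho_t=\nu P_t$ and $\rho_t'=\nu P_t'$. We call $\nu$ *$H$-warm* if $d\nu/d\pi$ and $d\nu/d\pi'$ are at most $e^H$. We call it *$H$-flat* if, for each of these densities, the ratio of the supremum to the infimum is at most $e^H$. An $H$-flat law is $H$-warm.

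The problem is to compare $\rho_t$ and $\rho_t'$ in terms of $\delta_1$, $\delta_2$ and $H$ alone.

### 2.3 The Gaussian Scale

Let $\Phi$ be the standard normal distribution function, and let $I=\Phi'\circ\Phi^{-1}$, with $I(0)=I(1)=0$. The function $I$ is continuous, concave and symmetric about $\frac12$. It satisfies
$$II''=-1\ \text{ on }(0,1),\qquad I(\Phi(z))=I(\tfrac12)\,e^{-z^2/2},\qquad \tfrac13<I(\tfrac12)<\tfrac25.\tag{3}$$
In particular, concavity gives $2p\le3I(p)$ for $0\le p\le\frac12$. We compare probabilities after applying $\Phi^{-1}$.

## 3 A Monotone Functional for Reversible Chains

This section proves the estimate on which all our upper bounds rest. It involves only one chain.

### 3.1 Limitations of Stepwise Comparison

The usual argument bounds the error made in one step and sums over the steps that the chain still remembers. It does not use reversibility of the perturbed chain, and without that property no bound of the kind we seek is true.

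For example, consider the walk on a cycle of length $N$ with rate $1$ in each direction, started at a point. Multiply the clockwise rate by $e^\delta$, where $\delta=N^{-2/3}$. The invariant law stays uniform, and $\delta\sqrt{\log N}\to0$. At time $N^{3/2}$, however, the drift is of order $N^{5/6}$ and the fluctuations are of order $N^{3/4}$, so the two laws are asymptotically singular.

For a reversible perturbation, the one-step error can be symmetrized. It then contains two gradients, one of the current density and one of the conditional probability of the final event. We bound the time integral of their product.

### 3.2 A Convex Counterpart of the Isoperimetric Function

Let $\Psi(z)=\int_0^ze^{r^2/2}\,dr$. For $\eta>0$ define
$$\varphi_\eta(w)=\eta\exp\!\Big(\tfrac12\big[\Psi^{-1}(w/\eta)\big]^2\Big),\qquad w\in\mathbb R.$$
This function is positive, even and smooth. Differentiation gives
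$$\varphi_\eta'(w)=\Psi^{-1}(w/\eta),\qquad \varphi_\eta\varphi_\eta''=1.\tag{4}$$
Hence $\varphi_\eta$ is convex and increases on $[0,\infty)$. Since $\Psi(1+r)\ge e^{r^2/2}$ for $r\ge0$, integrating the first identity yields
$$\varphi_\eta(w)\le\eta+w\Big(1+\sqrt{2\log(M/\eta)}\Big)\qquad\text{for }0\le w\le M,\ M\ge\eta.\tag{5}$$

### 3.3 The Bilinear Estimate

**Lemma 1.** *Let $w:\Omega\to\mathbb R$ be bounded and measurable, let $g:\Omega\to[0,1]$ be measurable, and let $\varphi=\varphi_\eta$. Then*
$$B_s=\big\langle\varphi(P_sw),\,I(P_{t-s}g)\big\rangle,\qquad0\le s\le t,$$
*is nonincreasing in $s$. Moreover, in continuous and lazy discrete time respectively,*
$$\int_0^t\mathcal A(P_sw,P_{t-s}g)\,ds\le\frac\kappa2B_0,\qquad\sum_{s=0}^{t-1}\mathcal A(P_sw,P_{t-s-1}g)\le\frac\kappa2B_0.\tag{6}$$

*Proof.* By continuity we may assume that $g$ takes values in a compact subinterval of $(0,1)$.

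*Continuous time.* Fix $s$ and put $v=P_sw$ and $h=P_{t-s}g$. By (1),
$$\frac{dB_s}{ds}=\langle\varphi'(v)I(h),Lv\rangle-\langle\varphi(v)I'(h),Lh\rangle=-\frac12\iint W\;\pi(dx)K(x,dy),$$
where
$$W=\nabla\big(\varphi'(v)I(h)\big)\nabla v-\nabla\big(\varphi(v)I'(h)\big)\nabla h.$$
For a pair $(x,y)$, set $v_r=v(x)+r\nabla v$ and $h_r=h(x)+r\nabla h$. Then
$$W=\int_0^1\frac d{dr}\Big[\varphi'(v_r)I(h_r)\nabla v-\varphi(v_r)I'(h_r)\nabla h\Big]dr.$$
The two terms containing $\varphi'I'$ cancel. By (3) and (4),
$$W=\int_0^1\Big[\frac{I(h_r)}{\varphi(v_r)}|\nabla v|^2+\frac{\varphi(v_r)}{I(h_r)}|\nabla h|^2\Big]dr\ge2|\nabla v||\nabla h|.$$
Thus $dB_s/ds\le-2\mathcal A(v,h)$. Integrate and use $B_t\ge0$.

*Lazy discrete time.* Fix $s<t$ and put $v=P_sw$ and $h=P_{t-s-1}g$. The operator $Q=\mathrm{Id}+2L$ is a reversible Markov kernel, and $P_1=(\mathrm{Id}+Q)/2$. With $v_r,h_r$ as above, write
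$$\bar\varphi=\frac{\varphi(v_0)+\varphi(v_1)}2,\quad\varphi_*=\varphi(v_{1/2}),\quad\bar I=\frac{I(h_0)+I(h_1)}2,\quad I_*=I(h_{1/2}).$$
Jensen's inequality gives $I(P_1h)(x)\ge\int I_*\,Q(x,dy)$ and $\varphi(P_1v)(x)\le\int\varphi_*\,Q(x,dy)$. After symmetrizing in $x$ and $y$,
$$B_s-B_{s+1}\ge\iint(\bar\varphi I_*-\bar I\varphi_*)\;\pi(dx)Q(x,dy).\tag{7}$$

Let $k(r)=\frac12\min(r,1-r)$, whose integral over $[0,1]$ is $\frac18$. Taylor's formula gives
$$\bar\varphi-\varphi_*=|\nabla v|^2\int_0^1\frac{k(r)}{\varphi(v_r)}dr,\qquad I_*-\bar I=|\nabla h|^2\int_0^1\frac{k(r)}{I(h_r)}dr.$$
By convexity and concavity, $\int k(r)\varphi(v_r)\,dr\le\bar\varphi/8$ and $\int k(r)I(h_r)\,dr\le I_*/8$. Put $\alpha_1=1-\varphi_*/\bar\varphi$ and $\alpha_2=1-\bar I/I_*$, both in $[0,1]$. The Cauchy–Schwarz inequality yields
$$\bar\varphi^{\,2}\alpha_1\ge|\nabla v|^2/8,\qquad I_*^2\alpha_2\ge|\nabla h|^2/8.$$
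Therefore
$$\bar\varphi I_*-\bar I\varphi_*=\bar\varphi I_*\big[1-(1-\alpha_1)(1-\alpha_2)\big]\ge\bar\varphi I_*\sqrt{\alpha_1\alpha_2}\ge\frac{|\nabla v||\nabla h|}8.$$
Since $Q$ equals $2K$ plus a holding term, (7) gives $B_s-B_{s+1}\ge\frac12\mathcal A(v,h)$. Sum over $s$. ∎

By self-adjointness, $\langle P_sw,LP_{t-s}g\rangle$ does not depend on $s$. Hence (1) and (6) imply, in the two settings respectively,
$$t\,|\langle w,LP_tg\rangle|\le\frac\kappa2\langle\varphi(w),I(P_tg)\rangle,\qquad t\,|\langle w,LP_{t-1}g\rangle|\le\frac\kappa2\langle\varphi(w),I(P_tg)\rangle.\tag{8}$$

## 4 Sensitivity Analysis

### 4.1 The Perturbation Bound

**Theorem 1.** *Let $(\mu',K')$ be a $(\delta_1,\delta_2)$-perturbation of $(\mu,K)$, and put $\Delta=\kappa(\delta_1+6\delta_2)$. Let $t$ be any time, and let $f:\Omega\to[0,1]$ be measurable with $0<\rho_t(f)<1$. Write $z=\Phi^{-1}(\rho_t(f))$ and $z'=\Phi^{-1}(\rho_t'(f))$.*

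*(a) If $\nu$ is $H$-warm, then*
$$|z'-z|\le(e^{\Delta/2}-1)\big(\sqrt{2H}+2+|z|\big),\qquad\|\rho_t'-\rho_t\|_{\mathrm{TV}}\le\frac\Delta5\big(\sqrt{2H}+3\big).$$

*(b) If $\nu$ is $H$-flat, then*
$$|z'-z|\le\Delta\big(1+\sqrt{H/2}\big).$$

The proof occupies the rest of this subsection. We interpolate between the chains and split the derivative of the output into a conductance term and a mass term. We then choose $\eta$ to make the initial value of the functional small. Lemma 1 bounds the conductance term directly, while the mass term requires splitting the time interval in half. Finally we integrate along the interpolation.

#### 4.1.1 Interpolation

Replacing $f$ by $\epsilon+(1-2\epsilon)f$ and letting $\epsilon\downarrow0$ at the end, we may assume that $f$ is bounded away from $0$ and $1$.

For $\theta\in[0,1]$, define $(\mu_\theta,K_\theta)$ by (2) with $\theta a$ and $\theta b$ in place of $a$ and $b$. This chain is reversible. Hölder's inequality gives $K_\theta(x,\Omega)\le K(x,\Omega)^{1-\theta}K'(x,\Omega)^\theta$, so laziness is preserved. Moreover,
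$$\frac{d\nu}{d\pi_\theta}=Z_\theta\Big(\frac{d\nu}{d\pi}\Big)^{1-\theta}\Big(\frac{d\nu}{d\pi'}\Big)^\theta,\qquad Z_\theta=\int\Big(\frac{d\pi'}{d\pi}\Big)^\theta d\pi\le1.$$
Thus warmness and flatness hold with the same $H$ for every $\theta$.

Put $p(\theta)=\nu(P_t^\theta f)$ and $z(\theta)=\Phi^{-1}(p(\theta))$. These functions are continuously differentiable, because $\theta\mapsto L_\theta$ is smooth in the operator norm on bounded functions. We will prove that
$$|\dot p|\le\frac\Delta2\,G\,I(p),\qquad G=\begin{cases}\sqrt{2H}+2+|z(\theta)|&\text{in case (a)},\\ \sqrt{2H}+2&\text{in case (b)},\end{cases}\tag{9}$$
where the dot denotes $d/d\theta$.

Fix $\theta$ and drop it from the notation. Inequality (9) is unchanged when $f$ is replaced by $1-f$, so we may assume $p\le\frac12$. Define
$$u_0=d\nu/d\pi,\qquad u_s=P_su_0,\qquad h_s=P_{t-s}f.$$
Then $u_s$ is the density of the chain at time $s$, and $\langle u_s,h_s\rangle=p$ for all $s$. Duhamel's formula, or the product rule in discrete time, gives
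$$\dot p=\int_0^t\langle u_s,\dot Lh_s\rangle\,ds\qquad\text{or}\qquad\dot p=\sum_{s=0}^{t-1}\langle u_s,\dot Lh_{s+1}\rangle.$$
Since $a$ is symmetric,
$$\langle u,\dot Lh\rangle=-\frac12\iint a\,\nabla u\,\nabla h\;\pi(dx)K(x,dy)-\langle bu,Lh\rangle.\tag{10}$$
Write $\dot p=T_a+T_b$ for the contributions of these two terms.

#### 4.1.2 The Initial Value of the Functional

**Lemma 2.** *There is $\eta>0$ such that*
$$\langle\varphi_\eta(u_0),I(g)\rangle\le G\,I(p)$$
*for every measurable $g:\Omega\to[0,1]$ with $\nu(g)\le p$.*

*Proof.* Jensen's inequality and $p\le\frac12$ give $\nu(I(g))\le I(\nu(g))\le I(p)$.

In case (a), apply (5) with $\eta=e^{-z^2/2}$ and $M=e^H$. Since $\pi$ is a probability measure,
$$\langle\varphi_\eta(u_0),I(g)\rangle\le\eta I(\tfrac12)+\big(1+\sqrt{2H+z^2}\big)I(p).$$
By (3), $\eta I(\frac12)=I(p)$, which proves the claim.

In case (b), apply (5) with $\eta=\inf u_0$ and $M=e^H\eta$. It gives $\varphi_\eta(u_0)\le(2+\sqrt{2H})u_0$, and the claim follows. ∎

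Fix this $\eta$ and write $\varphi=\varphi_\eta$. Since $\nu(h_0)=p$, Lemmas 1 and 2 imply
$$\langle\varphi(u_s),I(h_s)\rangle\le G\,I(p)\qquad\text{for all }s\le t.\tag{11}$$

#### 4.1.3 The Conductance Term

The first term in (10) is at most $\delta_1\mathcal A(u,h)$ in absolute value. By (6) and (11),
$$|T_a|\le\delta_1\frac\kappa2G\,I(p).\tag{12}$$

#### 4.1.4 The Mass Term

The expression for $T_b$ is linear in $b$, so it suffices to bound it for $|b|\le1$ and multiply by $\delta_2$. Put $F=\frac\kappa2G\,I(p)$.

Consider continuous time first. For $s\le t/2$, apply (8) with $w=bu_s$, $g=f$ and horizon $t-s$. Since $\varphi(bu_s)\le\varphi(u_s)$, (11) gives
$$|\langle bu_s,Lh_s\rangle|\le\frac F{t-s}.$$
The interval $[0,t/2]$ therefore contributes at most $F$ to $|T_b|$.

On the second half of the interval, use
$$-\langle bu_s,Lh_s\rangle=\frac d{ds}\langle bu_s,h_s\rangle-\langle u_0,LP_s(bh_s)\rangle.$$
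The derivative contributes at most $2p$, because $|\langle bu_s,h_s\rangle|\le p$. For the last term, write $b=b^+-b^-$. The functions $b^\pm h_s$ take values in $[0,1]$, and $\nu(P_s(b^\pm h_s))\le p$. Thus (8) and Lemma 2 give
$$|\langle u_0,LP_s(bh_s)\rangle|\le\frac{2F}s.$$
Its integral over $[t/2,t]$ is at most $2F$. Altogether, $|T_b|\le3F+2p$.

In discrete time, let $j=\lfloor t/2\rfloor$. For $s<j$, (8) and (11) give $|\langle bu_s,Lh_{s+1}\rangle|\le F/(t-s)$. For $s\ge j$, use
$$-\langle bu_s,Lh_{s+1}\rangle=\langle bu_{s+1},h_{s+1}\rangle-\langle bu_s,h_s\rangle-\langle u_0,LP_s(bh_{s+1})\rangle.$$
By (8) with horizon $s+1$ and Lemma 2, the last term is at most $2F/(s+1)$ in absolute value. Both $\sum_{s<j}(t-s)^{-1}$ and $\sum_{j\le s<t}(s+1)^{-1}$ are at most $1$. Again $|T_b|\le3F+2p$.

Finally, $G\ge2$ implies $2p\le3I(p)\le3F$. Restoring $\delta_2$, we obtain
$$|T_b|\le6\delta_2\frac\kappa2G\,I(p).\tag{13}$$

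#### 4.1.5 Integration

Inequalities (12) and (13) prove (9). Since $\dot z=\dot p/I(p)$, we have $|\dot z|\le\Delta G/2$. Integration over $\theta\in[0,1]$ proves (b).

In case (a),
$$|\dot z(\theta)|\le\frac\Delta2\Big(\sqrt{2H}+2+|z(0)|+|z(\theta)-z(0)|\Big),$$
and Gronwall's inequality gives the first assertion. For the second, (3), (9) and $|z|e^{-z^2/2}\le1$ give $|\dot p|\le\Delta(\sqrt{2H}+3)/5$. Integrate and take the supremum over all measurable $f:\Omega\to[0,1]$. This proves Theorem 1. ∎

**Remark 1.** The total variation bound can be averaged over $t$. For a reward with values in $[0,1]$, it therefore bounds the change in the normalized value for every horizon and every discount factor.

### 4.2 The Exact Worst Case

Let $\mathcal T(\delta,H)$ be the supremum of $\|\rho_t'-\rho_t\|_{\mathrm{TV}}$ over all continuous-time reversible chains, all their $(\delta,0)$-perturbations, all $H$-warm starts and all times.

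**Theorem 2.** *If $\delta\to0$ and $\delta^2H\to s\in[0,\infty]$, then*
$$\mathcal T(\delta,H)\longrightarrow2\Phi\big(\sqrt{s/8}\big)-1.$$

The upper bound comes from Theorem 1(a). Equality in the proof of Lemma 1 requires the two gradients to be proportional. This happens asymptotically for a weakly biased walk on a path whose rates are all changed by the same factor. Appendix A gives the details.

## 5 Applications

### 5.1 Privacy without Convergence

Let $D=(\zeta_1,\dots,\zeta_n)$ be a data set, and let $\ell(x,\zeta)\in[0,1]$ be a measurable loss. Two data sets are *neighbors* if they differ in one record. Following Dong, Roth and Su [25], a mechanism with output laws $\rho^D$ satisfies *$\sigma$-Gaussian differential privacy* ($\sigma$-GDP) if
$$\rho^{D'}(f)\le\Phi\big(\Phi^{-1}(\rho^D(f))+\sigma\big)\tag{14}$$
for all neighbors $D,D'$ and all measurable $f:\Omega\to[0,1]$.

Let $R$ be a proposal kernel that is reversible with respect to a $\sigma$-finite reference measure $\lambda$. Let the prior $\nu$ have a positive density $q$ with respect to $\lambda$. Neither $R$ nor $\nu$ depends on the data. The Gibbs posterior has unnormalized density
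$$q_D(x)=q(x)\exp\Big(-\beta\sum_{i=1}^n\ell(x,\zeta_i)\Big).$$
The Metropolis sampler starts from $\nu$, proposes $y\sim R(x,\cdot)$, and accepts with probability $\min\{1,q_D(y)/q_D(x)\}$. Its lazy version skips each step with probability $\frac12$. Only the final state is released.

**Theorem 3.** *Put $\sigma_*=7\beta\big(1+\sqrt{\beta n/2}\big)$.*

*(a) For every $t$, the Metropolis sampler run for a $\mathrm{Poisson}(t)$ number of steps is $\sigma_*$-GDP. The lazy sampler run for any fixed number of steps is $4\sigma_*$-GDP.*

*(b) Let $\lambda$ be Lebesgue measure on $\mathbb R^d$, and suppose that $\nabla\log q_D$ (the ordinary gradient) is Lipschitz for every $D$. Then, for every $t$, the state at time $t$ of the Langevin diffusion*
$$dX_t=\tfrac12\nabla\log q_D(X_t)\,dt+dW_t,\qquad X_0\sim\nu,$$
*is $\sigma_*$-GDP.*

*(c) Suppose $n\to\infty$ and $\beta^3n\to s\in(0,\infty)$, so that $\sigma_*\to7\sqrt{s/2}$. For all large $n$ there are a finite state space, a prior, a proposal, a loss and a time for which the Poisson-time sampler is not $\sqrt{s/5}$-GDP.*

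Part (a) holds because changing one record is a $(\beta,\beta)$-perturbation and the prior is $\beta n$-flat. Part (b) follows by a diffusion limit, and neither the dimension nor the Lipschitz constant enters the bound. In part (c), one record slightly raises each of about $\beta n$ barriers that the sampler must cross. The proof is in Appendix B.

**Remark 2.** An exact posterior sample is $2\beta$-differentially private [8]. Theorem 3 shows that the worst-case price of dispensing with convergence is a factor of order $\sqrt{\beta n}$. For $\sigma n\ge1$, a choice $\beta\asymp(\sigma^2/n)^{1/3}$ gives $\sigma$-GDP whether or not the chain mixes. With a uniform prior on a finite space, the posterior then has expected excess empirical risk at most
$$\frac{\log|\Omega|}{\beta n}=O\Big(\frac{\log|\Omega|}{(\sigma n)^{2/3}}\Big).$$
Mixing is needed only to attain this accuracy.

### 5.2 Sensitivity of Mixing Times

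For an irreducible chain on a finite set with at least two states, put
$$d(t)=\max_x\|P_t(x,\cdot)-\pi\|_{\mathrm{TV}},\qquad t_{\mathrm{mix}}=\inf\{t:d(t)\le\tfrac14\}.$$
Primes denote the same quantities for the perturbed chain. Below, $c$ and $C$ are positive universal constants whose values may change between occurrences.

**Theorem 4.** *Let $0<\delta\le1$. Consider a reversible chain with $\pi_{\min}\ge e^{-H}$ and a $(\delta,\delta)$-perturbation of it.*

*(a) $\sup_t|d'(t)-d(t)|\le C\delta\sqrt H$.*

*(b) $t_{\mathrm{mix}}'\le C(1+\delta^2H)\,t_{\mathrm{mix}}$.*

*(c) For every $\delta\in(0,1]$ and $H\ge4$, there is such a pair of continuous-time chains, with $\pi'=\pi$, for which $t_{\mathrm{mix}}'\ge c(1+\delta^2H)\,t_{\mathrm{mix}}$.*

The critical size of a perturbation is therefore $H^{-1/2}$. Below this order, the whole convergence profile is preserved, including cutoff. Above it, the mixing time can change by an unbounded factor. For constant $\delta$, the theorem agrees with the logarithmic factor of [17]. Our examples are weighted graphs, whereas those of [17] start from simple random walks on graphs of bounded degree.

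For (b), Theorem 1 shows that once the original chain is very close to equilibrium, the perturbed chain is essentially $O(1+\delta^2H)$-warm. Its spectral gap then finishes the argument. The full proof, with the construction for (c), is in Appendix C.

## 6 Conclusions

The sensitivity of a reversible chain to relative perturbations is governed by the square root of the logarithm of its initial density, however slowly the chain mixes. This gives time-uniform privacy guarantees for Metropolis samplers and Langevin diffusions with arbitrary bounded losses. It also determines the worst-case sensitivity of mixing times up to constants.

The leading constant is shown to be exact only in continuous time with a common invariant law. We have not optimized the factor $6$ for a change of invariant measure or the factor $4$ for lazy chains. The results do not cover nonreversible algorithms such as noisy stochastic gradient descent or the unadjusted Langevin algorithm with a fixed step size. The example in Section 3.1 shows that an extension to such algorithms would need additional structure.

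## Appendix A: Proof of Theorem 2

We first record a central limit calculation that is also used in Appendix B.

**Lemma 3.** *Fix $\epsilon>0$ and $\xi\in(0,1)$. Let $X^m$ be the birth–death chain on $\{0,\dots,m\}$ with upward rate $1$ and downward rate $e^{-\epsilon}$, and suppose that the initial states $X_0^m$ are tight. Let $\delta_m>0$ satisfy $\delta_m^2m\to v\in(0,\infty)$. Put*
$$t_m=\frac{(1-\xi)m}{1-e^{-\epsilon}},\qquad A_m=\{k:k\ge(1-\xi)m(1-\delta_m/2)\},\qquad\sigma=\sqrt{v(1-\xi)\tanh(\epsilon/2)}.$$
*Then*
$$\mathbb P(X^m_{t_m}\in A_m)\to\Phi(\sigma/2),\qquad\mathbb P\big(X^m_{e^{-\delta_m}t_m}\in A_m\big)\to\Phi(-\sigma/2).$$

*Proof.* Let $V$ be the walk on $\mathbb Z$ with the same rates and $V_0=0$. Until it reaches $m$, the chain can be realized as
$$X_t^m=V_t+\max\Big\{X_0^m,\,-\inf_{r\le t}V_r\Big\}.$$
The positive drift makes $\inf_{r\ge0}V_r$ finite almost surely. The second summand is therefore bounded in probability, uniformly in time. By the law of large numbers, the probability of reaching $m$ before $t_m$ tends to zero.

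The variable $V_t$ is asymptotically normal with mean $(1-e^{-\epsilon})t$ and variance $(1+e^{-\epsilon})t$. At both times in the statement, the variance is asymptotic to $(1-\xi)m/\tanh(\epsilon/2)$. The two means lie on opposite sides of the threshold defining $A_m$, at distances asymptotic to $(1-\xi)m\delta_m/2$. The claim follows. ∎

*Upper bound.* There is nothing to prove for $s=\infty$. For finite $s$, put $e_\delta=e^{\delta/2}-1$. Theorem 1(a) gives
$$|z'-z|\le\sigma_\delta+e_\delta|z|,\qquad\sigma_\delta=e_\delta(\sqrt{2H}+2)\to\sqrt{s/2}.$$
If $|z|\le e_\delta^{-1/2}$, then
$$|\Phi(z')-\Phi(z)|\le2\Phi\Big(\frac{\sigma_\delta+\sqrt{e_\delta}}2\Big)-1,$$
because a centered interval has the largest Gaussian measure among intervals of a given length. If $|z|>e_\delta^{-1/2}$, then for small $\delta$ the numbers $z$ and $z'$ have the same sign. Both have absolute value at least $(1-e_\delta)e_\delta^{-1/2}-\sigma_\delta\to\infty$, so the difference tends to zero uniformly. This proves the upper bound.

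*Lower bound.* Let $0<s<\infty$, and start the chain of Lemma 3 at $0$. Its invariant law satisfies $\pi(0)\ge(1-e^{-\epsilon})e^{-\epsilon m}$. We can therefore choose $m\sim H/\epsilon$ so that the start is $H$-warm.

Multiplying all rates by $e^{-\delta}$ is a $(\delta,0)$-perturbation. Lemma 3 with $v=s/\epsilon$ yields
$$\liminf\mathcal T(\delta,H)\ge2\Phi\left(\frac12\sqrt{\frac{s(1-\xi)\tanh(\epsilon/2)}\epsilon}\right)-1.$$
Let $\epsilon,\xi\downarrow0$. The case $s=0$ is trivial, and the case $s=\infty$ follows because $\mathcal T$ is nondecreasing in $H$. ∎

## Appendix B: Proof of Theorem 3

**(a)** Take $\mu=q_D\lambda$ and $K(x,dy)=R(x,dy)\min\{1,q_D(y)/q_D(x)\}$. The conductance measure is
$$\lambda(dx)R(x,dy)\min\{q_D(x),q_D(y)\}.$$
For a neighbor $D'$, (2) holds with
$$b=\log\frac{q_{D'}}{q_D},\qquad a(x,y)=\log\frac{\min\{q_{D'}(x),q_{D'}(y)\}}{\min\{q_D(x),q_D(y)\}}.$$
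Both functions are bounded by $\beta$ in absolute value. The density of $\nu$ with respect to the posterior is proportional to $\exp(\beta\sum_i\ell(\cdot,\zeta_i))$, so $\nu$ is $\beta n$-flat.

Theorem 1(b) with $\Delta=7\beta$ gives (14) when $f$ is bounded away from $0$ and $1$. Continuity extends it to all $f$. For the lazy sampler, replace $K$ by $K/2$ and use $\kappa=4$.

**(b)** We use the diffusion approximation theorem [26, Theorem 11.2.3] in the following form. Let $\Pi_h$ be transition kernels on $\mathbb R^d$, and suppose that the following limits hold uniformly on compact sets as $h\downarrow0$:

- the first and second moments of the increments of size at most $1$, divided by $h$, converge to a Lipschitz vector field $g$ and to the identity matrix, respectively;
- $h^{-1}\Pi_h(x,\{y:|y-x|>\epsilon\})\to0$ for every $\epsilon>0$.

Then, from each starting point, the chain with time step $h$ converges weakly on compact time intervals to the solution of $dX=g(X)\,dt+dW$.

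Its application to Metropolis chains is classical [27], and we check the hypotheses. Put $U=-\log q_D$ and propose $x+\sqrt hZ$, where $Z$ is standard normal. Locally uniformly in $x$, the acceptance probability is
$$1-\sqrt h\,(\nabla U(x)\cdot Z)^++O\big(h(1+|Z|^4)\big).$$
Since $\mathbb E[Z(\nabla U\cdot Z)^+]=\frac12\nabla U$, the moment conditions hold with $g=-\frac12\nabla U$. Gaussian tails give the remaining condition.

If $N_h$ is an independent $\mathrm{Poisson}(t/h)$ variable, then $hN_h\to t$ in probability. The limiting paths are continuous, so the law after $N_h$ steps, started from $\nu$, converges weakly to the law of $X_t$. By (a), inequality (14) holds for every $h$. It passes to the limit for continuous $f$, and then to measurable $f$ by approximation in $L^1(\rho^D+\rho^{D'})$.

**(c)** Let $m=\lfloor\beta(n-1)/\log4\rfloor$, so that $\beta^2m\to s/\log4$. The state space is the path
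$$0,\ e_1,\ 1,\ e_2,\ \dots,\ e_m,\ m.$$
Each neighboring state is proposed with probability $\frac12$, and the remaining probability at an endpoint is spent holding. For $0<\omega<\frac12$, take prior weights proportional to $2^{-k}$ at $k$ and $\omega2^{-k}$ at $e_k$.

The data sets $D$ and $D'$ share $n-1$ records, each with loss
$$\ell(k)=\ell(e_k)=\frac{(m-k)\log4}{\beta(n-1)}\in[0,1].$$
The last record of $D$ has loss zero. The last record of $D'$ has loss one on $\{e_1,\dots,e_m\}$ and zero elsewhere. Under $D$, the posterior weights are proportional to $2^k$ at $k$ and $\omega2^k$ at $e_k$. Under $D'$, the number $\omega$ is replaced by $e^{-\beta}\omega$.

Under $D$, the chain enters $e_k$ at rate $\omega$ from $k-1$ and at rate $\omega/2$ from $k$. It leaves $e_k$ for each neighbor at rate $\frac12$. Watched only on the integer states, it is a birth–death chain with rates $\omega/2$ and $\omega/4$.

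Fix $m$ and $\tau$, and let $\omega\downarrow0$. The time spent at the states $e_k$ before time $2\tau/\omega$ is bounded in probability. The law at that time therefore converges to the law at time $\tau$ of the chain in Lemma 3 with $\epsilon=\log2$, started from weights proportional to $2^{-k}$. Under $D'$, it converges to the law of the same chain at time $e^{-\beta}\tau$.

Take $\xi=\frac18$ and $\tau=t_m$. Choose $\omega=\omega_n$ so small that both approximations have total variation error at most $1/n$. Since $\tanh(\frac12\log2)=\frac13$, Lemma 3 gives
$$\Phi^{-1}(\rho^D(A_m))-\Phi^{-1}(\rho^{D'}(A_m))\longrightarrow\sqrt{\frac{7s}{24\log4}}>\sqrt{\frac s5}.$$
Thus $\sqrt{s/5}$-GDP fails for large $n$. ∎

## Appendix C: Proof of Theorem 4

Since $e^{-2\delta}\le\pi'/\pi\le e^{2\delta}$, every point mass is $(H+2)$-warm. Also $H\ge\log2$.

**(a)** Combine the total variation bound of Theorem 1(a) with $\|\pi'-\pi\|_{\mathrm{TV}}\le C\delta$ and the triangle inequality.

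**(b)** Let $\gamma$ be the smallest positive eigenvalue of $-L$. We use two standard facts [28, Chapters 4, 12 and 20]. First, $d(jt_{\mathrm{mix}})\le2^{-j}$ for integers $j\ge1$. Second, $2d(t)\ge e^{-\gamma t}$ in continuous time, and $2d(t)\ge(1-\gamma)^t$ in lazy discrete time. The second fact gives $\gamma t_{\mathrm{mix}}\ge\frac12$ in both settings. The variational formula
$$\gamma=\inf_{g\text{ nonconstant}}\frac{\frac12\iint|\nabla g|^2\,\mu(dx)K(x,dy)}{\inf_{r\in\mathbb R}\int(g-r)^2\,d\mu}$$
then gives $\gamma'\ge e^{-2\delta}\gamma\ge c/t_{\mathrm{mix}}$.

Fix a starting point and suppose that $\rho_t'(A)\ge\frac18$. Apply Theorem 1(a), with the chains interchanged, to $f=\mathbf 1_A/(8\rho_t'(A))$. We obtain
$$\rho_t(A)\ge\Phi\big(-C(1+\delta\sqrt H)\big)\ge2^{1-J}$$
for an integer $J$ with $1\le J\le C(1+\delta^2H)$ that does not depend on $t$ or $A$. At $t=Jt_{\mathrm{mix}}$, this implies $\pi(A)\ge2^{-J}$, and hence $\pi'(A)\ge e^{-2}2^{-J}$.

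The set $A=\{d\rho_t'/d\pi'>e^22^J\}$ has $\pi'(A)<e^{-2}2^{-J}$, so it must have $\rho_t'(A)<\frac18$. Conditioning $\rho_t'$ on $A^c$ changes it by less than $\frac18$ in total variation and produces a density of at most $9\cdot2^J$. By contraction in $L^2(\pi')$, after a further time $r$ the distance to $\pi'$ is at most
$$\tfrac18+\tfrac32\,2^{J/2}e^{-\gamma'r}.$$
This is at most $\frac14$ for some $r\le CJt_{\mathrm{mix}}$, which proves (b).

**(c)** Identical chains give the ratio $1$, so it suffices to obtain the ratio $c\delta^2H$. Put $m=\lfloor H/4\rfloor$.

*Construction.* Consider points $(k,y)$ with *level* $k$ and *height* $y$ in $\{0,\dots,m\}$. For $k<m$, join $(k,y)$ to

- $(k+1,\min\{y+1,m\})$ by an edge of conductance $4^k\alpha_+$;
- $(k+1,\max\{y-1,0\})$ by an edge of conductance $4^k\alpha_-$.

The original chain has $(\alpha_+,\alpha_-)=(e^\delta,1)$, and the perturbed chain has $(1,e^\delta)$. For $k<m$, give $(k,y)$ mass $4^k$ if $y\ge1$ and mass $m4^k$ if $y=0$. Identify all points of level $m$ with a single state $*$, whose mass is seven times the total of the others.

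This defines a $(\delta,0)$-perturbation, with $\pi(*)=\frac78$ and
$$1/\pi_{\min}\le8m4^m\le e^{4m}\le e^H.$$

*Reduction to hitting times.* Let $T$ be the hitting time of $*$. By the spectral decomposition, $P_t(*,*)\ge\pi(*)$. Hence
$$\|P_t(x,\cdot)-\pi\|_{\mathrm{TV}}\le1-\tfrac78\,\mathbb P_x(T\le t).$$
Also $P_{t_{\mathrm{mix}}}(x,*)\ge\frac12$ for every $x$. Markov's inequality and repeated trials give, for each of the two chains,
$$\tfrac12\max_x\mathbb E_xT\le t_{\mathrm{mix}}\le8\max_x\mathbb E_xT.\tag{15}$$

Now remove the extra mass factor $m$ at height zero, and stop the chain on reaching level $m$, retaining its final height. Let $\tau$ be the stopping time, and let $S$ be the time spent at height zero before $\tau$. Then
$$\mathbb ET=\mathbb E\tau+(m-1)\mathbb ES.$$
In this chain the level increases at rate $1+e^\delta$ and decreases at rate at most $e^\delta/2$. Its drift lies in $[1,4]$. Dynkin's formula gives $\mathbb E\tau\le m$ from every state, and $\mathbb E\tau\ge m/4$ from level zero.

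At levels $k\ge1$, the height increases at rate $r_+=\alpha_++\alpha_-/4$ and decreases at rate $r_-=\alpha_-+\alpha_+/4$. At level zero the rates are $r_\pm=\alpha_\pm$. Moves outside $\{0,\dots,m\}$ are suppressed.

*The original chain.* Here $r_+-r_-\ge3\delta/4$, $r_-\le2$ and $r_+\ge1$. Put
$$\vartheta=(1+\delta/4)^{-1},\qquad\psi(y)=\frac{\vartheta^y}{1-\vartheta}.$$
Since $r_+/r_-\ge1/\vartheta$, the drift of $\psi$ is nonpositive for $0<y<m$. It is at most $-1$ at $y=0$ and at most $2\vartheta^{m-1}$ at $y=m$. From any starting state, Dynkin's formula gives
$$\mathbb ES\le\frac1{1-\vartheta}+2m\vartheta^{m-1}\le\frac3{1-\vartheta}\le\frac{15}\delta.$$
Hence $\mathbb ET\le16m/\delta$, and (15) gives $t_{\mathrm{mix}}\le128m/\delta$.

*The perturbed chain.* The drift of the height is at most $-3\delta/4$ for $y\ge1$ and at most $2$ for $y=0$. Starting from $(0,0)$, the expected final height is nonnegative, so
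$$0\le-\frac{3\delta}4\,\mathbb E\tau+3\,\mathbb ES.$$
Thus $\mathbb ES\ge\delta m/16$ and $\mathbb ET\ge m\,\mathbb ES\ge\delta m^2/16$. By (15), $t_{\mathrm{mix}}'\ge\delta m^2/32$.

The ratio $t_{\mathrm{mix}}'/t_{\mathrm{mix}}$ is therefore at least $\delta^2m/4096\ge c\,\delta^2H$. ∎
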